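# Inference on LATEs with covariates and multiple treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one treatment, jackknifed saturated two-stage least squares recovers a convex average of covariate-specific local average treatment effects (LATEs), even from many small groups and weak instruments. With $k\ge2$ treatments, its target mixes the effects of different treatments and can have the wrong sign. This paper determines when, and how precisely, this contamination can be avoided. An estimator built from jackknifed determinants removes it with two individuals per instrument value and group, for every $k$, and delivers identification-robust confidence sets. A matching lower bound shows that the estimator attains the minimax rate. With $G$ groups, each having $J$ instrument values and concentration parameter $\lambda$, a convex average of the effects of a treatment can be estimated consistently if and only if $G(\lambda^2/J)^k\to\infty$. For $k=1$ this is the familiar many weak instrument condition. For $k\ge2$ it is more demanding by a power of $G$.

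## 1 Introduction

With a single treatment, two-stage least squares (TSLS) that is saturated in the covariates targets a convex average of covariate-specific LATEs (Angrist and Imbens, 1995). Simpler specifications generally lose this property (Słoczyński, 2020; Blandhol et al., 2022). Boot and Nibbering (2024), building on Chao, Swanson and Woutersen (2023), make saturation practical. Their saturated instrumental variable estimator (SIVE) needs two individuals per instrument value in each covariate group. It is consistent when the concentration parameter $\mu^2$ is large relative to $\sqrt K$, with $K$ the number of instruments. Mikusheva and Sun (2022) show that this much strength is needed even when the effect is constant.

Many instruments move several treatments. A judge decides on incarceration, fines and probation, and can be strict on different margins for different types of defendants (Mueller-Smith, 2015). Saturated TSLS then averages the groups with matrix weights, so that the coefficient on one treatment picks up the effects of the others. This is the contamination studied by Goldsmith-Pinkham, Hull and Kolesár (2024) and Bhuller and Sigstad (2024). Jackknifing does not help, because the problem lies in the estimand. Averaging group-by-group estimates does not help either when no single group is well identified.

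This paper shows that contamination across groups can be removed with the same minimal cell sizes as SIVE, and finds the unavoidable cost of doing so. We weight each group by the determinant of its first-stage concentration matrix. Both this determinant and its product with the group's effect vector have exactly unbiased leave-out estimators. For one treatment and a binary instrument, the resulting estimator is SIVE.

The main result is the minimax rate. Suppose group $g$ has $J_g$ instrument values and a concentration matrix with eigenvalues of order $\ell_{g1}\ge\dots\ge\ell_{gk}$. Then the smallest attainable error for any convex average of the effects of a treatment has order $\min(1,\mathcal I^{-1/2})$, where

$$
\mathcal I=\sum_{g=1}^G\mathcal I_g,\qquad 
\mathcal I_g=\frac{\ell_{gk}^2}{\ell_{gk}+J_g}\;\prod_{l=1}^{k-1}\frac{\ell_{gl}^2}{\ell_{gl}^2+J_g}.\tag{1}
$$

The first factor is the usual precision of jackknife IV. Every further treatment multiplies it by a factor that is small when the group is weakly identified. With comparable groups, consistency is possible exactly when

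$$
\mu^2/\sqrt K\;\gg\;G^{(k-1)/(2k)}.
$$

For groups of bounded size and a sample of size $n$, the first-stage coefficients must therefore exceed $n^{-1/4}$ with one treatment, $n^{-1/8}$ with two, and $n^{-1/(4k)}$ with $k$. Below this level no procedure can determine the sign of an effect, even if that effect is the same in all groups. We also give confidence sets whose coverage needs no lower bound on instrument strength. In a Gaussian weak instrument limit, the corresponding test is maximin, including the constant.

The closest results on inference are Evdokimov and Kolesár (2018), Boot and Nibbering (2024), Yap (2025) and Kolesár et al. (2026). They allow many instruments and heterogeneous effects for a single treatment, and rely on leave-out quadratic forms (see also Kline, Saggio and Sølvsten, 2020). The remedies of Goldsmith-Pinkham et al. (2024) are designed for conditionally randomized treatments, where the matrix weights involve no unknown first stage. We are not aware of an earlier contamination-free procedure for many weakly identified groups, or of an identification threshold whose order depends on the number of treatments.

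Several tools are borrowed. Determinant weights appear in distributed computation (Dereziński and Mahoney, 2019), and nearly singular unit-level designs are central in Graham and Powell (2012). The variance estimator adapts the partition method of Wang and Lindsay (2014). The lower bounds use the multiplication of information along a path of hidden signs (Abbe and Boix-Adserà, 2020) and moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999).

Section 2 describes the setting and the contamination problem. Section 3 develops the estimator and its inference procedure. Section 4 derives the required identification strength, and Section 5 concludes. Proofs are collected in the appendix.

## 2 Multiple treatments with covariates

Individual $i$ has a covariate $X_i\in\{x_1,\dots,x_G\}$, a discrete instrument $Q_i$, and a treatment vector $T_i=T_i(Q_i)\in\mathbb R^k$. The outcome is

$$
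Y_i=Y_i(0)+T_i'\Delta_i,
$$

where $\Delta_i$ is the vector of individual effects. If $T_i$ holds the indicators of $k$ mutually exclusive treatments, this equation imposes only the exclusion restriction. The number $k$ is fixed, and all statements are conditional on $(Q,X)$.

**Assumption 1.** The vectors $(Y_i(0),\Delta_i,T_i(\cdot))$ are independent across $i$, with a distribution that depends only on $X_i$. The observed $(T_i,Y_i)$ have finite variances.

### 2.1 Group-specific effects

An *arm* consists of the individuals in a group who share an instrument value. Group $g$ has $J_g$ arms of sizes $m_{gj}$, and $n_g=\sum_jm_{gj}$ members. Let $p_{gj}$ and $y_{gj}$ be the expectations of $T_i$ and $Y_i$ in arm $j$, and let $\bar p_g$ and $\bar y_g$ be their size-weighted averages. Define

$$
\Lambda_g=\sum_jm_{gj}(p_{gj}-\bar p_g)(p_{gj}-\bar p_g)',\qquad 
\Gamma_g=\sum_jm_{gj}(p_{gj}-\bar p_g)y_{gj}.
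$$

The concentration matrix $\Lambda_g$ has eigenvalues $\lambda_{g1}\ge\dots\ge\lambda_{gk}$ and determinant $d_g$. The TSLS estimand $\tau_g$ of the group solves $\Lambda_g\tau_g=\Gamma_g$, and any solution may be taken if $d_g=0$. The lack of fit is

$$
\kappa_g=\sum_jm_{gj}\{y_{gj}-\bar y_g-(p_{gj}-\bar p_g)'\tau_g\}^2.
$$

When $d_g>0$, put $\Omega_i=\Lambda_g^{-1}\sum_jm_{gj}(p_{gj}-\bar p_g)T_i(j)'$. Substituting the outcome equation into $\Gamma_g$ gives

$$
\tau_g=\mathbb E[\Omega_i\Delta_i\mid X_i=x_g],\qquad \mathbb E[\Omega_i\mid X_i=x_g]=I_k.
$$

Hence $\tau_{gl}$ is a convex average of the effects of treatment $l$ under either part of the next assumption.

**Assumption 2.** In each group with $d_g>0$, one of the following holds.

(a) *Monotonicity and no cross effects:* $\Omega_i$ is diagonal with nonnegative entries.

(b) *No selection on gains:* $\mathbb E[\Delta_i\mid T_i(\cdot),X_i]=\mathbb E[\Delta_i\mid X_i]$.

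Part (a) imposes the conditions of Bhuller and Sigstad (2024) separately in each group. For one binary treatment and a binary instrument, it is the weak monotonicity assumption of Boot and Nibbering (2024). Neither part restricts how first stages or effects vary across groups. Assumption 2 serves only to interpret $\tau_g$.

**Assumption 3.** $J_g\ge k+1$ and $m_{gj}\ge2$ for all $g$ and $j$.

Arms and groups that violate this condition are removed beforehand.

### 2.2 Pooled estimands

Once the many instrument bias is removed, saturated TSLS targets

$$
\beta^{\mathrm{pool}}=\Big(\sum_g\Lambda_g\Big)^{-1}\sum_g\Lambda_g\tau_g.
$$

For $k=1$ the weights are nonnegative scalars. For $k=2$, consider two groups with

$$
\Lambda_1=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad 
\Lambda_2=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad 
\tau_1=\begin{pmatrix}1\\1\end{pmatrix},\quad 
\tau_2=\begin{pmatrix}1\\9\end{pmatrix}.
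$$

All effects are positive and the first treatment has effect $1$ in both groups, yet $\beta_1^{\mathrm{pool}}=-1$. Undoing the matrix weights appears to require $\Lambda_g^{-1}$, which cannot be estimated accurately in a small or weakly identified group.

## 3 Determinantal instrumental variable estimation

### 3.1 A contamination-free estimand

The inverse can be avoided, because $\operatorname{adj}(\Lambda_g)\Gamma_g=d_g\tau_g$ is a polynomial in the arm means. For weights $w_g>0$ that are fixed given $(Q,X)$, and provided that some $d_g>0$, define

$$
\beta=\frac{\sum_gw_gd_g\tau_g}{\sum_gw_gd_g}.\tag{2}
$$

The weights in (2) are nonnegative scalars. They are the same for all treatments, so differences between entries of $\beta$ are convex averages of within-group differences.

Take a set $S$ of $k+1$ arms of group $g$, and a selection $\mathbf i=(i_j)_{j\in S}$ of one individual from each. Let $D_0(\mathbf i)$ be the determinant of the matrix with rows $(1,T_{i_j}')$. Let $D_l(\mathbf i)$ be the same determinant with treatment $l$ replaced by the outcome. With $m_S=\prod_{j\in S}m_{gj}$, set

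$$
\hat d_g=\frac1{n_g}\sum_Sm_S\operatorname{ave}\{D_0(\mathbf i)D_0(\mathbf i')\},\qquad 
\hat N_{gl}=\frac1{n_g}\sum_Sm_S\operatorname{ave}\{D_0(\mathbf i)D_l(\mathbf i')\}.\tag{3}
$$

The averages run over all pairs of selections with $i_j\ne i_j'$ for every $j\in S$. The estimator is

$$
\hat\beta=\frac{\sum_gw_g\hat N_g}{\sum_gw_g\hat d_g}.
$$

**Theorem 1.** *Under Assumptions 1 and 3, $\mathbb E\hat d_g=d_g$ and $\mathbb E\hat N_g=d_g\tau_g$. If Assumption 2 also holds, $\beta_l$ is a convex average of the effects of treatment $l$ alone.*

Appendix B.1 contains the proof. Although $d_g$ has degree $2k$, it has degree only two in the mean of any single arm. This is why two individuals per arm suffice for every $k$. For $k=1$, $J_g=2$ and equal weights, the numerator and denominator of $\hat\beta$ are those of SIVE.

**Remark 1.** The sums in (3) need not be enumerated. Let $v_i=(n_g^{-1/2},T_i',Y_i)'$ and $\hat M_j=(m_{gj}-1)^{-1}\sum_{i\ne i'}v_iv_{i'}'$, with the sum taken over arm $j$. For sets of coordinates $R$ and $R'$ of equal size, start from $F_0(R,R')=1[R=\emptyset]$ and iterate

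$$
F_j(R,R')=F_{j-1}(R,R')+\sum_{r\in R,\;r'\in R'}\pm[\hat M_j]_{rr'}\,F_{j-1}(R\setminus r,R'\setminus r'),
$$

with the signs of the Laplace expansion. Expanding both determinants in (3) along the row of the last arm shows that $\hat d_g$ and $\pm\hat N_{gl}$ are among the final values. For fixed $k$, the cost is linear in the sample size.

### 3.2 Inference on the estimand

We focus on $\beta_1$. Other linear combinations follow from a linear transformation of $T_i$. For a hypothesized value $b$, define the scores

$$
\hat\psi_g(b)=\hat N_{g1}-b\hat d_g,\qquad \hat\Psi(b)=\sum_gw_g\hat\psi_g(b).
$$

Their means are $\psi_g(b)=d_g(\tau_{g1}-b)$ and $\Psi(b)=\sum_gw_g\psi_g(b)$, so that $\Psi(\beta_1)=0$. Denote their variances by $V_g(b)$ and $V(b)$.

Call a group *large* if all its arms have at least four members, and *small* otherwise. In a large group, draw $\lfloor m_{gj}/2\rfloor$ members of each arm at random, independently across arms and groups, and call the resulting set $H$. Let $\hat\psi_g^H$ be the score computed from selections inside $H$, with the factors $m_S/n_g$ unchanged. Define $\hat\psi_g^{H^c}$ likewise, and put

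$$
\hat V_g=\begin{cases}(\hat\psi_g-\hat\psi_g^H)(\hat\psi_g^{H^c}-\hat\psi_g)&\text{if $g$ is large},\\ \hat\psi_g^2&\text{if $g$ is small},\end{cases}
\qquad \hat V=\sum_gw_g^2\hat V_g.
$$

One may average over any number of draws of $H$, using the same draws for all $b$. The confidence set is

$$
\mathrm{CS}=\{b:\hat\Psi(b)^2\le z_{1-\alpha/2}^2|\hat V(b)|\}.
$$

### 3.3 Assumptions

For individual $i$ in arm $j$ of group $g$, write $u_i=T_i-p_{gj}$, $\varepsilon_i=Y_i-y_{gj}$ and $\zeta_i=(u_i',\varepsilon_i)'$.

**Assumption 4.** $\mathbb E(a'\zeta_i)^4\le K_0\{\mathbb E(a'\zeta_i)^2\}^2$ for all $i$ and all vectors $a$.

This allows heteroskedasticity. It also allows singular error covariance matrices, which arise under one-sided noncompliance. Below, $c$ and $C$ are positive constants that depend only on $k$, on $\alpha$, and on the constants in the stated assumptions.

### 3.4 Large sample theory

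Let $\eta(b)=\max_gw_g^2V_g(b)/V(b)$ be the largest variance share of a group, and let $B(b)=\sum_{g\text{ small}}w_g^2\psi_g(b)^2$.

**Theorem 2.** *Under Assumptions 1, 3 and 4, at every $b$ with $V(b)>0$,*

$$
\mathbb E\Big(\frac{\hat V}{V+B}-1\Big)^2\le C\eta,\qquad 
\sup_x\Big|\mathbb P\big(\hat\Psi-\Psi\le x|\hat V|^{1/2}\big)-\Phi\big(x\sqrt{1+B/V}\big)\Big|\le C\eta^{1/3}.
$$

*Hence $\mathbb P(\beta_1\in\mathrm{CS})\ge1-\alpha-C\eta(\beta_1)^{1/3}$. If all groups are large, the coverage is within $C\eta(\beta_1)^{1/3}$ of $1-\alpha$.*

See Appendix B.2 for the proof. The theorem restricts neither the first stages nor the numbers and sizes of the arms. It is informative when no group dominates the variance. The next lemma, proved in Appendix B.3, makes that condition explicit and also gives the rate of convergence.

**Lemma 1.** *Let Assumptions 1 and 3 hold, and let $|b|\le1$.*

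*(i) If the entries of $(T_i,Y_i)$ lie in $[0,1]$ and $|\tau_{gl}|\le1$ for all $l$, then*

$$
\operatorname{Var}(\hat d_g)+V_g(b)\le C(\lambda_{gk}+J_g+\kappa_g)\prod_{l<k}(\lambda_{gl}^2+J_g).
$$

*(ii) If $\operatorname{Var}(\zeta_i)\succeq c_0I_{k+1}$ for all $i$ and some $c_0>0$, then*

$$
V_g(b)\ge c(\lambda_{gk}+J_g)(\lambda_{gk}^2+J_g)^{k-1}.
$$

Under both sets of conditions, a weakly identified group with $\lambda_{g1}^2+\kappa_g\lesssim J_g$ has $V_g(b)\asymp J_g^k$. If all groups are of this kind, the order of $\eta$ can be read off the design.

## 4 Identification strength

Determinant weights are one way to remove contamination. We now show that no other way can do better in the worst case.

### 4.1 The minimax rate

Fix a design that satisfies Assumption 3, numbers $\ell_{g1}\ge\dots\ge\ell_{gk}>0$, and a constant $A\ge1$. Let $\mathcal P$ contain the models that satisfy Assumptions 1 and 2, have the entries of $(T_i,Y_i)$ in $[0,1]$, and obey

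$$
\ell_{gl}/A\le\lambda_{gl}\le A\ell_{gl},\qquad |\tau_{gl}|\le1,\qquad \kappa_g\le A(\ell_{gk}+J_g)
$$

for all $g$ and $l$. The last restriction is void under Assumption 2(b) or when $J_g=k+1$, since then $\kappa_g=0$. Define

$$
\bar V_g=(\ell_{gk}+J_g)\prod_{l<k}(\ell_{gl}^2+J_g),\qquad w_g=\bar V_g^{-1}\prod_{l\le k}\ell_{gl}.\tag{4}
$$

**Theorem 3.** *Let $\mathcal I$ be given by (1).*

*(i) Use the weights (4), truncate $\hat\beta_1$ to $[-1,1]$, and set it to zero if it is undefined. Then*

$$
\sup_{\mathcal P}\mathbb E(\hat\beta_1-\beta_1)^2\le C\min(1,\mathcal I^{-1}).
$$

*If every small group has $\mathcal I_g\le1$, then for all $M>0$,*

$$
\sup_{\mathcal P}\mathbb P\Big(\sup_{b\in\mathrm{CS}}|b-\beta_1|>M\mathcal I^{-1/2}\Big)\le C(M^{-2}+\mathcal I^{-1}).
$$

*(ii) Suppose that $A$ exceeds a constant depending only on $k$, and that $\ell_{g1}\le J_g\min_jm_{gj}$ for all $g$. For every $\delta\in(0,1/4]$ and every test $\varphi$, there are $P_+,P_-\in\mathcal P$ such that $\tau_{g1}=\pm\delta$ in all groups under $P_\pm$, and*

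$$
\mathbb E_{P_+}\varphi-\mathbb E_{P_-}\varphi\le C\delta\sqrt{\mathcal I}.
$$

*Consequently, for every estimator there is a model in $\mathcal P$, with a common value of $\tau_{g1}$, in which the estimator misses that value by at least $c\min(1,\mathcal I^{-1/2})$ with probability at least $1/4$.*

The proof is in Appendix C. Because $\tau_{g1}$ is constant in part (ii), the lower bound applies to every convex average, however its weights are chosen. The condition on $\ell_{g1}$ loses nothing when arms have comparable sizes, as bounded treatments imply $\lambda_{g1}\le kn_g$.

The construction explains the product in (1). Think of the arms as judges. One set of judges moves treatments 1 and 2 and leaves the mean outcome unchanged. Whether they move the two treatments in the same direction determines the sign of $\tau_{g1}\tau_{g2}$. A second set links treatment 2 to treatment 3, and so on, until a last set links treatment $k$ to the outcome. The sign of $\tau_{g1}$ is then a product of $k$ signs, each observed with noise. These signs differ across groups, so they must be multiplied before the groups are pooled.

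**Corollary 1.** *Let $J_g=J$ and $\ell_{gl}=\lambda$ for all $g$ and $l$, and maintain the conditions of Theorem 3(ii). A convex average of the $\tau_{g1}$ can be estimated consistently, uniformly over $\mathcal P$, if and only if*

$$
G(\lambda^2/J)^k\to\infty.
$$

*Equal weights attain the minimax rate without knowledge of $\lambda$. If also $\operatorname{Var}(\zeta_i)\succeq c_0I_{k+1}$, then $\mathrm{CS}$ has coverage at least $1-\alpha-CG^{-1/3}$, uniformly in $\lambda$, $J$ and the arm sizes.*

*Proof.* Put $x=\lambda^2/J$. If $x\le1$, then $\mathcal I\asymp Gx^k$. If $x>1$, then $cG\sqrt x\le\mathcal I\le Gx$. So $\mathcal I\to\infty$ exactly when $Gx^k\to\infty$. The weights (4) are equal across groups. Under the covariance bound, Assumption 4 holds and Lemma 1 gives $\eta\le C/G$. ∎

With $\mu^2=G\lambda$ and $K\asymp GJ$, this is the threshold stated in the introduction. In the range $1\ll\mu^2/\sqrt K\ll G^{(k-1)/(2k)}$, every eigenvalue of the pooled concentration matrix is large relative to $\sqrt K$. Nevertheless, no test can separate an effect of $1/4$ in all groups from an effect of $-1/4$ in all groups.

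**Remark 2.** The models in part (ii) have a binary outcome, mutually exclusive treatments, threshold-crossing selection and no selection on gains. If $J_g\ge2k$, arms within a group have equal size, and $\ell_{g1}=\ell_{gk}$, they can be chosen to satisfy Assumption 2(a) as well. All their group effects equal $\pm\delta$. Knowing that group effects vary by at most $h\le1$ therefore still leaves an error of at least $c\min(h,\mathcal I^{-1/2})$.

### 4.2 Constant effects

One may hope to pay this cost only when effects actually vary. For identification-robust confidence sets, this is not possible.

**Theorem 4.** *Let $k\ge2$ and maintain the conditions of Theorem 3(ii). Suppose that a confidence set covers $b$ with probability at least $1-\alpha$ whenever Assumption 1 holds, there is no selection on gains, and $\mathbb E[\Delta_{i1}\mid X_i]=b$. Then there is a model in $\mathcal P$, with $\Delta_i=0$ for all $i$, in which the expected Lebesgue measure of the set is at least $(1-\alpha-C\sqrt{\mathcal I})/2$.*

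Appendix C.4 gives the proof. When $\mathcal I\to0$, the data cannot rule out that the first stage is singular in every group, however strong the pooled first stage is. The conclusion is in the spirit of Dufour (1997).

### 4.3 Power

Theorem 3 concerns orders of magnitude. In a Gaussian weak instrument limit, the constant is optimal too.

Let $G\to\infty$, with $J\ge k+1$ fixed and all arms of size $m\to\infty$. Let $\zeta_i\sim N(0,\Sigma)$ for a fixed positive definite $\Sigma$, let $\Delta_i=\tau_g$ in group $g$, and take $w_g=1$. Restrict all groups to

$$
\operatorname{tr}\Lambda_g+\tau_g'\Lambda_g\tau_g\le r_G,\qquad\text{where } r_G\to0\text{ and }Gr_G^{2k}\to\infty.
$$

For $t>0$, consider the hypotheses

$$
H_0:\ \tau_{g1}\le0\text{ for all }g,\qquad 
H_1:\ \tau_{g1}>0\text{ for all }g\ \text{ and }\ \sum_gd_g\tau_{g1}\ge t\sqrt{V(0)}.
$$

The proof shows that $V(0)/G$ converges uniformly to a positive constant.

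**Theorem 5.** *The test that rejects when $\hat\Psi(0)>z_{1-\alpha}|\hat V(0)|^{1/2}$ has asymptotic size at most $\alpha$, and its minimal power over $H_1$ converges to $\Phi(t-z_{1-\alpha})$. No test with asymptotic size at most $\alpha$ has a larger limiting minimal power, even if $\Sigma$ is known.*

The proof, in Appendix D, rests on a uniqueness property. Up to scale, $d_g\tau_{g1}$ is the only rotation-invariant polynomial of degree at most $2k$ in the arm contrasts that always respects the sign of $\tau_{g1}$.

## 5 Conclusion

With several treatments, saturation alone does not give TSLS a causal interpretation. Jackknifed determinants remove the contamination across covariate groups, with two individuals per arm. The cost is a stronger requirement on the instruments, given by (1), and every other procedure faces it too.

Three limitations remain. Contamination within a group has to be excluded by a condition such as Assumption 2. The coverage result requires that no group dominates the variance. When instrument strength differs widely across groups, the rate-optimal weights require its order of magnitude, although Theorem 2 holds for any weights.

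## Appendix A: Definitions and notation

We omit $g$ when working within one group. The vector $\iota$ contains ones, $\mathbf e_l$ is a unit vector, and $\|\cdot\|_q$ is the $L^q$ norm.

Let $P$ have rows $p_j'$, let $y=(y_j)$ and $\mathbf m=(m_j)$, and put $W=\operatorname{diag}(\mathbf m)-\mathbf m\mathbf m'/n$. Then $\Lambda=P'WP$ and $\Gamma=P'Wy$. For any $J\times r$ matrices $P_1$ and $P_2$,

$$
\det(P_1'WP_2)=\frac1n\det\big([\iota,P_1]'\operatorname{diag}(\mathbf m)[\iota,P_2]\big)
=\frac1n\sum_{|S|=r+1}m_S\det[\iota,P_1]_S\det[\iota,P_2]_S,\tag{5}
$$

where the subscript $S$ selects rows. The first equality is the Schur complement formula, and the second is the Cauchy–Binet formula.

A statistic is *multilinear of degree $r$* if it has the form $F=\sum_{|U|\le r}F_U$, where $U$ is a set of individuals and $F_U$ is a function of $(\zeta_i)_{i\in U}$ that is linear in each $\zeta_i$. The terms $F_U$ are orthogonal. No individual appears twice in a product in (3), and each determinant has a column of ones. Hence $\hat d$ and $\hat N_l$ are multilinear of degree $2k$.

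The following is a version of Bonami's inequality (see Mossel, O'Donnell and Oleszkiewicz, 2010).

**Lemma 2.** *Under Assumptions 1 and 4, a multilinear $F$ of degree $r$ satisfies $\mathbb EF^4\le\theta^r(\mathbb EF^2)^2$, with $\theta=\max(16,3K_0)$.*

*Proof.* Use induction on the number of individuals. Write the last error as a linear image of a vector $z$ with identity covariance matrix. Then $F=F_0+z'F_1$, where $F_0$ and $F_1$ are independent of $z$ and the entries of $F_1$ have degree $r-1$. Since $4|a||b|^3\le2a^2b^2+2b^4$,

$$
\mathbb EF^4\le\mathbb EF_0^4+8\,\mathbb E[F_0^2|F_1|^2]+3K_0\,\mathbb E|F_1|^4.
$$

Minkowski's inequality and the induction hypothesis give $\mathbb E|F_1|^4\le\theta^{r-1}(\mathbb E|F_1|^2)^2$. By Cauchy–Schwarz, the right side is then at most $\theta^r(\mathbb EF_0^2+\mathbb E|F_1|^2)^2=\theta^r(\mathbb EF^2)^2$. ∎

The squared Hellinger distance is $\mathsf H^2(R,R')=\int(\sqrt{dR}-\sqrt{dR'})^2$. It is jointly convex and subadditive over products, and total variation is at most $\mathsf H$. If $R$ and $R'$ have densities $1\pm\rho$ with respect to $\bar R$, then

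$$
\int\rho^2\,d\bar R\le\mathsf H^2(R,R')\le2\int\rho^2\,d\bar R.\tag{6}
$$

## Appendix B: Proofs for the estimand and inference

### B.1 Proof of Theorem 1

Let $P^{(0)}=P$, and let $P^{(l)}$ be $P$ with column $l$ replaced by $y$. The rows in $D_0(\mathbf i)D_l(\mathbf i')$ are independent, and determinants are linear in each row. Therefore

$$
\mathbb E[D_0(\mathbf i)D_l(\mathbf i')]=\det[\iota,P]_S\det[\iota,P^{(l)}]_S.
$$

By (5), $\mathbb E\hat d=\det\Lambda$ and $\mathbb E\hat N_l=\det(P'WP^{(l)})$. The last matrix is $\Lambda$ with column $l$ replaced by $\Gamma=\Lambda\tau$, so its determinant is $d\tau_l$. The causal interpretation follows from (2) and Section 2.1. ∎

### B.2 Proof of Theorem 2

Consider a large group, and write $e=\hat\psi_g-\psi_g=\sum_{U\ne\emptyset}F_U$. Individuals in an arm share the same mean. Restricting the selections to $H$ therefore only changes the frequency with which the members of $U$ are selected, and

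$$
e^H:=\hat\psi_g^H-\psi_g=\sum_{U\ne\emptyset}\frac{1[U\subset H]}{\mathbb P(U\subset H)}F_U.\tag{7}
$$

A set $U$ with $F_U\neq0$ meets at most $k+1$ arms, each in at most two individuals. Since $m_j\ge4$, we have $\mathbb P(U\subset H)\ge10^{-(k+1)}$. The same statements hold for $H^c$.

By (7) and orthogonality, $\mathbb E[ee^H]=\mathbb E[ee^{H^c}]=V_g$ and $\mathbb E[e^He^{H^c}]=0$. Thus

$$
\mathbb E\hat V_g=\mathbb E[(e-e^H)(e^{H^c}-e)]=V_g.
$$

Given $H$, each of $e$, $e^H$ and $e^{H^c}$ is multilinear with second moment at most $CV_g$. Lemma 2 gives $\mathbb E\hat V_g^2\le CV_g^2$. Averaging over draws of $H$ preserves both properties.

In a small group, $\hat V_g=\psi_g^2+2\psi_ge+e^2$. Its mean is $\psi_g^2+V_g$, and by Lemma 2 its variance is at most $CV_g(\psi_g^2+V_g)$.

Groups are independent, so $\mathbb E\hat V=V+B$ and $\operatorname{Var}(\hat V)\le C\eta V(V+B)$. This proves the first inequality.

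Lemma 2 also gives $\mathbb E|e|^3\le CV_g^{3/2}$. By the Berry–Esseen theorem, $(\hat\Psi-\Psi)/\sqrt V$ is within $C\sqrt\eta$ of the standard normal in Kolmogorov distance. By Chebyshev's inequality, $|\hat V/(V+B)-1|\le\eta^{1/3}$ outside an event of probability $C\eta^{1/3}$. We may assume that $\eta^{1/3}\le1/2$. The second inequality now follows because $\sup_x|\Phi(x(1+s))-\Phi(x)|\le C|s|$ for $|s|\le1/2$. The coverage statements follow from $\Psi(\beta_1)=0$. ∎

### B.3 Proof of Lemma 1

**Part (i).** Split each arm into two parts of sizes $\lfloor m_j/2\rfloor$ and $\lceil m_j/2\rceil$. Let $\tilde P_1$ and $(\tilde P_2,\tilde y_2)$ contain the sample means in the two parts, and put

$$
\tilde\Lambda=\tilde P_1'W\tilde P_2,\qquad \tilde\Gamma=\tilde P_1'W(\tilde y_2-\tilde P_2\tau).
$$

Drawing a random split and then one individual from each part gives a uniform ordered pair of distinct individuals. By (5) and linearity in the rows, $\hat d$ is the average of $\det\tilde\Lambda$ over all splits, and $\hat N-\hat d\tau$ is the average of $\operatorname{adj}(\tilde\Lambda)\tilde\Gamma$. Moreover,

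$$
\hat\psi(b)=(\hat N_1-\hat d\tau_1)+(\tau_1-b)\hat d.
$$

By Jensen's inequality, it suffices to bound $\det\tilde\Lambda-d$ and $|\operatorname{adj}(\tilde\Lambda)\tilde\Gamma|$ in $L^2$ for a fixed split. Neither changes when the treatments are rotated, so take $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$.

Write $W=\operatorname{diag}(\sqrt{\mathbf m})M\operatorname{diag}(\sqrt{\mathbf m})$, where $M$ is an orthogonal projection. Let $a_r$ be column $r$ of $M\operatorname{diag}(\sqrt{\mathbf m})P$, so that $|a_r|^2=\lambda_r$. Let $z_{hr}$ be column $r$ of $\operatorname{diag}(\sqrt{\mathbf m})(\tilde P_h-P)$. Then

$$
\tilde\Lambda_{rs}-\Lambda_{rs}=a_r'z_{2s}+z_{1r}'a_s+z_{1r}'Mz_{2s}.
$$

By Hoeffding's lemma, each $z_{hr}$ has independent sub-Gaussian entries with a bounded variance proxy. Hence $\|x'z_{hr}\|_q\le C|x|$ for fixed $x$ and $q\le2k$. For the last term, condition on $z_{1r}$. The same argument applies to $\tilde\Gamma$, which has mean zero and whose outcome signal has squared length $\kappa$. We obtain

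$$
\|\tilde\Lambda_{rs}-\Lambda_{rs}\|_q\le C\sqrt{\lambda_r+\lambda_s+J},\qquad 
\|\tilde\Gamma_r\|_q\le C\sqrt{\lambda_r+\kappa+J}.
$$

Put $\sigma_r=\lambda_r+\sqrt J$ and $\nu=\sqrt{\lambda_k+J}/\sigma_k\le1$. Then $\lambda_r/(\sigma_r\sigma_s)\le1/\sigma_k\le\nu^2$ and $J/(\sigma_r\sigma_s)\le\nu^2$. So the matrix with entries $\tilde\Lambda_{rs}/\sqrt{\sigma_r\sigma_s}$ is a constant matrix with entries in $[0,1]$, plus errors of $L^q$ norm at most $C\nu$. Expanding its determinant and cofactors, and applying Hölder's inequality, gives

$$
\|\det\tilde\Lambda-d\|_2\le C\nu\prod_{r\le k}\sigma_r,\qquad 
\big\|[\operatorname{adj}(\tilde\Lambda)\tilde\Gamma]_l\big\|_2\le C\Big(\prod_{r\le k}\sigma_r\Big)\sum_s\sqrt{\frac{\lambda_s+\kappa+J}{\sigma_l\sigma_s}}.
$$

Both are at most $C\sqrt{\lambda_k+J+\kappa}\,\prod_{r<k}\sigma_r$, and $\sigma_r^2\le2(\lambda_r^2+J)$.

**Part (ii).** Replace $Y_i$ by $Y_i-bT_{i1}$. Then $\hat\psi(b)=\hat N_1$, and the error covariance matrices remain bounded below. The covariance matrix of the monomials in $F_U$ is a Kronecker product of these matrices. Hence $V_g$ is at least $c$ times the sum of the squared coefficients of the nonconstant monomials in $\hat N_1$. We bound this sum using two families of monomials.

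First, $\varepsilon_i$ with $i$ in arm $j$ has coefficient $\mathbf e_1'\operatorname{adj}(\Lambda)(p_j-\bar p)$. Indeed, the coefficient is common to the arm, and shifting all its outcomes has the same effect as shifting $y_j$. The squares sum to $d\,[\operatorname{adj}\Lambda]_{11}\ge\lambda_k^{2k-1}$.

Second, fix $1\le r\le k$ and a set $S'=\{j_1<\dots<j_r\}$ of arms. Take distinct $i_l,i_l'$ in arm $j_l$, and consider the monomial

$$
u_{i_1,1}\,\varepsilon_{i_1'}\prod_{l=2}^ru_{i_l,l}\,u_{i_l',l}.
$$

Each determinant in (3) contributes one factor from each of its columns, and the two resulting cofactors coincide. The coefficient is therefore $2^{r-1}\chi(S')\prod_l(m_{j_l}-1)^{-1}$, where

$$
\chi(S')=\frac1n\sum_{R\cap S'=\emptyset,\ |R|=k+1-r}m_R\,\big(\det[\iota,P_{>r}]_R\big)^2
$$

and $P_{>r}$ contains the last $k-r$ columns of $P$. For given $S'$, the squared coefficients of these monomials sum to at least $\chi(S')^2$.

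Since $J\ge k+1$, each $R$ is disjoint from a fraction at least $c$ of the sets $S'$. By (5), the average of $\chi(S')$ is thus at least $c\det(P_{>r}'WP_{>r})\ge c\lambda_k^{k-r}$. Hence $\sum_{S'}\chi(S')^2\ge cJ^r\lambda_k^{2(k-r)}$. Taking $r=1$ and $r=k$,

$$
V_g\ge c\big(\lambda_k^{2k-1}+J\lambda_k^{2k-2}+J^k\big).
$$

This implies the claim, because $\lambda_kJ^{k-1}\le J^k+\lambda_k^{2k-1}$. ∎

## Appendix C: Proofs of Theorems 3 and 4

### C.1 Upper bound

Let $\hat{\mathcal D}=\sum_gw_g\hat d_g$, with mean $\mathcal D\ge A^{-k}\mathcal I$. Since $w_g^2\bar V_g=\mathcal I_g$, Lemma 1(i) gives

$$
\operatorname{Var}(\hat{\mathcal D})+\mathbb E\hat\Psi(\beta_1)^2\le C\mathcal I.
$$

The event $\hat{\mathcal D}<\mathcal D/2$ therefore has probability at most $C/\mathcal I$. Outside it, $|\hat\beta_1-\beta_1|\le2|\hat\Psi(\beta_1)|/\mathcal D$. The error never exceeds $2$, and the risk bound follows.

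For the confidence set, put $s=b-\beta_1$. Each $\hat V_g(b)$ is a product of two affine functions of $s$ whose coefficients have second moments at most $C\bar V_g$. For large groups this follows from Lemma 1(i) and (7), which also applies to $\hat d_g$. For small groups it follows from Lemma 1(i) and $d_g^2\le C\mathcal I_g\bar V_g\le C\bar V_g$.

Hence $z_{1-\alpha/2}|\hat V(b)|^{1/2}\le Z(1+|s|)$ for all $b$, with a random variable $Z$ that satisfies $\mathbb EZ^2\le C\mathcal I$. With probability at least $1-C/\mathcal I$, both $\hat{\mathcal D}\ge\mathcal D/2$ and $Z\le\mathcal D/4$. Since $\hat\Psi(b)=\hat\Psi(\beta_1)-s\hat{\mathcal D}$, every $b\in\mathrm{CS}$ then satisfies

$$
|s|\le4\big(|\hat\Psi(\beta_1)|+Z\big)/\mathcal D.
$$

Chebyshev's inequality completes the proof of part (i).

### C.2 A selection model

Fix $\tau\in[-1/4,1/4]^k$, and give each arm a vector $x_j$ with $|x_{jl}|\le1/(2k)$. There are $k+1$ types of individuals.

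- Type $0$ has probability $1/(2k+2)$ and is never treated.
- Type $l\in\{1,\dots,k\}$ has probability $(1+\frac1{2k})/(k+1)$. Such an individual draws $U_i$ uniformly from $[-1,\frac1{2k}]$ and has $T_i(j)=\mathbf e_l1[U_i\le x_{jl}]$.

Let $\mu_0=\frac12+\frac1k\sum_l\tau_l$ and $\mu_l=\frac12-\tau_l$. For $t\in\{0,\mathbf e_1,\dots,\mathbf e_k\}$, set $Y_i(t)=1[U_i^*\le\mu_{\mathrm{type}}+t'\tau]$, with $U_i^*$ an independent standard uniform. There is no selection on gains, and $\mathbb E\Delta_i=\tau$.

In an arm with vector $x$, we have $\mathbb P(T_i=\mathbf e_l)=(1+x_l)/(k+1)$. Treated individuals have mean outcome $1/2$, and

$$
\mathbb E\big[(Y_i-\tfrac12)1[T_i=0]\big]=\frac1{k+1}\Big\{\frac1{2k}\sum_l\tau_l-\sum_l\Big(\frac1{2k}-x_l\Big)\tau_l\Big\}=\frac{\tau'x}{k+1}.
$$

Let $R_0$ be the uniform distribution on the $2k+2$ possible values of $(T_i,Y_i)$. The density of an observation with respect to $R_0$ is

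$$
1+\sum_lx_l\phi_l+2(\tau'x)\phi_0,\qquad \phi_l=1[T=\mathbf e_l]-1[T=0],\quad \phi_0=(2Y-1)1[T=0].\tag{8}
$$

The data thus depend on $\tau$ only through $\tau'x$.

**Lemma 3.** *Let $f_i$ and $h_i$ be functions of observation $i=1,\dots,m$ with mean zero under $R_0$. Suppose $|f_i|\le\epsilon\le1/4$ and $|h_i|\le\gamma\epsilon$, with $\gamma\le1$. For $s=\pm1$, let*

$$
L_s=\frac12\sum_{\xi=\pm1}\prod_{i=1}^m\{1+\xi(f_i+sh_i)\}
$$

*be a density with respect to $R_0^m$. Then $\mathsf H^2(L_1,L_{-1})\le C\gamma^2\min(m\epsilon^2,m^2\epsilon^4)$.*

*Proof.* For fixed $\xi$, the two densities of an observation are at least $1/2$ and differ by at most $2\gamma\epsilon$. Convexity and subadditivity give the bound $2\gamma^2m\epsilon^2$.

Now let $m\epsilon^2\le1$. The inequality of arithmetic and geometric means gives $L_s\ge(1-4\epsilon^2)^{m/2}\ge e^{-4}$. Moreover,

$$
L_1-L_{-1}=\sum_{|U|\ge2,\ |U|\text{ even}}\Big\{\prod_{i\in U}(f_i+h_i)-\prod_{i\in U}(f_i-h_i)\Big\}.
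$$

The terms are orthogonal under $R_0^m$ and are bounded by $|U|\gamma(2\epsilon)^{|U|}$. Therefore

$$
\mathsf H^2(L_1,L_{-1})\le C\gamma^2\sum_{r\ge2}\frac{r^2(4m\epsilon^2)^r}{r!}\le C\gamma^2m^2\epsilon^4.\qquad∎
$$

### C.3 Lower bound

**Step 1: the priors.** We define two priors, indexed by $\sigma=\pm1$, under which the groups are independent. In a given group, let $r=\lfloor J/(k+1)\rfloor\ge J/(2k+2)$. Divide the $kr$ smallest arms into $k$ blocks of $r$ arms, and put $x_j=0$ in the other arms. Draw signs $s_1,\dots,s_k$ uniformly subject to $\prod_ls_l=\sigma$, and set

$$
v_l=\mathbf e_l-s_l\mathbf e_{l+1}\ \ (l<k),\qquad v_k=\mathbf e_k,\qquad \tau_l=\delta s_ls_{l+1}\cdots s_k.
$$

Then $\tau_1=\sigma\delta$, $\tau'v_l=0$ for $l<k$, and $\tau'v_k=\delta s_k$. For arm $j$ in block $l$, draw an independent uniform sign $\xi_j$ and put

$$
x_j=\xi_j\epsilon_jv_l,\qquad \epsilon_j=\frac1{4k}\sqrt{\frac{\ell_l}{Jm_j}}\le\frac1{4k}.
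$$

**Step 2: the priors are supported on $\mathcal P$.** We have $\kappa=0$ and $|\tau_l|\le1/4$, so only the eigenvalues need checking. By construction,

$$
\sum_jm_jx_jx_j'=\frac r{16k^2J}\sum_l\ell_lv_lv_l'.\tag{9}
$$

The matrix $[v_1,\dots,v_k]$ has norm at most $2$. Its inverse has entries in $\{0,\pm1\}$, and hence norm at most $k$. By the Courant–Fischer theorem, the $l$th eigenvalue of $\sum_l\ell_lv_lv_l'$ lies in $[\ell_l/k^2,4\ell_l]$.

The blocks contain at most a fraction $k/(k+1)$ of the individuals. By Cauchy–Schwarz, centering the $x_j$ therefore leaves a matrix between $1/(k+1)$ and $1$ times (9), in the positive semidefinite order. Since $p_j=(\iota+x_j)/(k+1)$, the ratios $\lambda_l/\ell_l$ are bounded above and below by positive constants that depend only on $k$.

**Step 3: information in one block.** By (8), an observation in block $l<k$ has density $1+\xi_j\epsilon_j(\phi_l-s_l\phi_{l+1})$. An observation in block $k$ has density $1+\xi_j\epsilon_j(\phi_k+2\delta s_k\phi_0)$.

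Integrate out the $\xi_j$. Given $s$, the blocks are independent, and the law $R_l^{s_l}$ of block $l$ depends only on $s_l$. Let $\bar R_l=(R_l^++R_l^-)/2$ and write $dR_l^\pm=(1\pm\rho_l)\,d\bar R_l$, so that $|\rho_l|\le1$.

Apply Lemma 3 to each of the $r$ arms, with $\gamma=1$ for $l<k$ and $\gamma=2\delta$ for $l=k$. Together with (6), this gives

$$
\int\rho_l^2\,d\bar R_l\le\min\Big(1,\frac{C\ell_l^2}J\Big)\le\frac{C\ell_l^2}{\ell_l^2+J}\quad(l<k),\tag{10}
$$

$$
\int\rho_k^2\,d\bar R_k\le C\delta^2\min\Big(\ell_k,\frac{\ell_k^2}J\Big)\le\frac{C\delta^2\ell_k^2}{\ell_k+J}.
$$

**Step 4: information multiplies.** Any $k-1$ of the signs are independent and uniform. Averaging $\prod_l(1+s_l\rho_l)$ over the prior therefore gives the density

$$
1+\sigma\prod_{l=1}^k\rho_l
$$

with respect to $\bigotimes_l\bar R_l$. The remaining arms have the same law under both priors. By (6), the squared Hellinger distance between the two laws of the group is at most

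$$
2\prod_{l=1}^k\int\rho_l^2\,d\bar R_l\le C\delta^2\mathcal I_g.
$$

Summing over groups, the two mixture laws of the sample are within $C\delta\sqrt{\mathcal I}$ in total variation. Take $P_+$ to minimize the rejection probability over the support of the prior with $\sigma=1$, and $P_-$ to maximize it over the support of the other prior. This proves the bound for tests.

For estimators, take $\delta=c\min(1,\mathcal I^{-1/2})$ with $c$ small enough that the bound is at most $1/2$. Apply it to the test that rejects when the estimate is positive. Under $P_+$ or $P_-$, the error is then at least $\delta$ with probability at least $1/4$. This proves Theorem 3. ∎

**The variant in Remark 2.** Let each block consist of $\lfloor J/(2k)\rfloor$ pairs of arms, with opposite signs $\xi_j$ within a pair. The $x_j$ are then already centered, and Lemma 3 applies to the $2m$ individuals of each pair. Steps 2 to 4 go through as before.

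All $x_{jl}$ now lie in $\{0,\pm\epsilon\}$, and the arms are symmetric under $x\mapsto-x$. Hence

$$
\sum_jx_j1[U_i\le x_{jl}]=\frac{1[-\epsilon<U_i\le\epsilon]}{2\epsilon}\sum_jx_jx_{jl}.
$$

For an individual of type $l$, $\Omega_i$ is thus a nonnegative multiple of $\mathbf e_l\mathbf e_l'$, and Assumption 2(a) holds.

### C.4 Proof of Theorem 4

Use the first stages of Step 1, but close the path into a cycle by setting $v_k=\mathbf e_k-s_k\mathbf e_1$.

If $\prod_ls_l=-1$, take $\tau=0$, so that $\Delta_i=0$. Here $[v_1,\dots,v_k]=I_k-O$ for a signed cyclic permutation matrix $O$ with $O^k=-I_k$. Its inverse is $(I_k+O+\dots+O^{k-1})/2$, which has norm at most $k$. Step 2 shows that these models belong to $\mathcal P$.

If $\prod_ls_l=1$, take $\tau_l=bs_l\cdots s_k$, for any $|b|\le1/4$. Then $\tau_1=b$ and $\tau'v_l=0$ for all $l$.

In both cases $\tau'x_j=0$ in every arm. The law of block $l$ is therefore the same function of $s_l$ in both cases, and (10) holds for all $l\le k$. By Step 4, the squared Hellinger distance in group $g$ is at most

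$$
C\prod_{l\le k}\frac{\ell_{gl}^2}{\ell_{gl}^2+J_g}\le C\mathcal I_g.
$$

The confidence set covers $b$ with probability at least $1-\alpha$ under the second mixture. It thus covers $b$ with probability at least $1-\alpha-C\sqrt{\mathcal I}$ under the first. Integrate over $b\in[-1/4,1/4]$, and choose the component of the first mixture with the largest expected measure. ∎

## Appendix D: Proof of Theorem 5

**Step 1: a Gaussian experiment.** Apply $J-1$ orthonormal contrasts to the sample arm means of $(T_i',Y_i)$, and multiply by $\sqrt m$. This gives a $(J-1)\times(k+1)$ matrix $Z$ for each group. Its rows are independent normal vectors with covariance $\Sigma$, and its mean is $a=[\Pi,\theta]$, where $\Pi'\Pi=\Lambda$ and $\theta=\Pi\tau$. The restriction in the theorem is $|a|^2\le r_G$ in Frobenius norm. Define the homogeneous polynomial of degree $2k$

$$
f(a)=\mathbf e_1'\operatorname{adj}(\Pi'\Pi)\Pi'\theta,
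$$

which equals $d\tau_1$ in the model.

For a polynomial $h$, let $h^*$ be the unique polynomial with $\mathbb E_ah^*(Z)=h(a)$ for all matrices $a$. Let $h_\gamma$ be the normalized monomials in the entries of $a\Sigma^{-1/2}$. Then the $h_\gamma^*$ are the orthonormal Hermite polynomials, and the likelihood ratio against $a=0$ is

$$
L_a(Z)=\sum_\gamma h_\gamma(a)h_\gamma^*(Z).\tag{11}
$$

Put $v^2=\mathbb E_0(f^*)^2>0$.

By Remark 1, $\hat N_1$ is affine in each $\hat M_j$. Also, $\hat M_j$ equals $m\bar v_j\bar v_j'$ minus the sample covariance matrix of the $v_i$ in arm $j$, where $\bar v_j$ is their sample mean. The sample covariances are independent of the sample means. Replacing them by their expectations gives a location-invariant polynomial in the sample means with expectation $f(a)$, which must be $f^*(Z)$. The replacement changes $\hat N_1$ by $O(m^{-1/2})$ in $L^2$, uniformly over bounded $a$.

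Hence $V_g(0)\to v^2$ uniformly, and $\eta(0)\to0$. Theorem 2 now shows that our test has asymptotic size at most $\alpha$ and minimal power at least $\Phi(t-z_{1-\alpha})-o(1)$.

**Step 2: uniqueness of $f$.** Consider matrices whose first $k$ rows are $[\pi_1,\dots,\pi_k,\theta]$ and whose other rows vanish. Define $\omega$ by $\omega'x=\det[x,\pi_2,\dots,\pi_k]$. On these matrices,

$$
f=(\omega'\pi_1)(\omega'\theta).
$$

Among those with $\omega\ne0$, let $\mathcal A_+$, $\mathcal A_0$ and $\mathcal A_-$ contain the ones with $f>0$, $f=0$ and $f<0$, together with their images under left multiplication by orthogonal matrices. Points of $\mathcal A_+$ and $\mathcal A_-$ are model parameters with $\tau_1>0$ and $\tau_1<0$. Perturbing $\pi_1$ and $\theta$ shows that $\mathcal A_0$ lies in the closure of both.

Let $\mathcal H$ be the space of polynomials of degree at most $2k$ that are invariant under these orthogonal transformations. We claim:

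> If $h\in\mathcal H$ is nonnegative on $\mathcal A_+$ and nonpositive on $\mathcal A_0$, then $h=c_hf$ for some $c_h\ge0$.

By continuity, $h$ vanishes on $\mathcal A_0$. Restrict $h$ to matrices that vanish outside the first $k$ rows. Polynomial division in the first entry of $\pi_1$ gives $\omega_1^{2k}h=h_1\cdot\omega'\pi_1+h_2$, where $h_2$ is free of that entry. Whenever $\omega_1\ne0$, the entry can be chosen so that $\omega'\pi_1=0$. Thus $h_2\equiv0$.

The determinant $\omega'\pi_1$ is irreducible and does not divide $\omega_1$, so it divides $h$. The same holds for the distinct irreducible polynomial $\omega'\theta$. Comparing degrees gives $h=c_hf$ on these matrices, and the sign condition gives $c_h\ge0$.

It remains to extend this identity to all $a$. Every polynomial that is invariant under left multiplication by orthogonal matrices is a polynomial in $a'a$ (Weyl, 1939). So $h-c_hf=q(a'a)$, where $q$ has degree at most $k$. We have shown that $q(a_0'a_0)=0$ for all real $k\times(k+1)$ matrices $a_0$, and hence for all complex ones. Every singular real symmetric matrix of size $k+1$ has the form $a_0'a_0$ with such a complex $a_0$.

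If a symmetric matrix $M$ has distinct eigenvalues, $s\mapsto q(M-sI_{k+1})$ therefore has $k+1$ roots and degree at most $k$. So $q(M)=0$, and $q\equiv0$ by continuity. This proves the claim.

**Step 3: least favorable priors.** In the dual space of $\mathcal H$, consider the convex cone generated by the evaluations at points of $\mathcal A_+$ and the negatives of the evaluations at points of $\mathcal A_0$. By Step 2 and the bipolar theorem, its closure is the half-space of functionals that are nonnegative at $f$.

A convex set in finite dimensions contains the interior of its closure. The cone therefore contains the functional $h\mapsto\mathbb E_0[f^*h^*]$, whose value at $f$ is $v^2>0$. This functional vanishes on constants, so the two finitely supported measures that represent it have equal mass.

Normalize these measures and average them over the orthogonal group. We obtain compactly supported probability measures $\nu_+$ on $\mathcal A_+$ and $\nu_0$ on $\mathcal A_0$, and a constant $c_*>0$, with

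$$
\int h\,d(\nu_+-\nu_0)=c_*\,\mathbb E_0[f^*h^*].\tag{12}
$$

Neither side changes when $h$ is averaged over the group. So (12) holds for all polynomials of degree at most $2k$.

**Step 4: the power bound.** Fix $t'>t$, and define $\epsilon$ by $\sqrt G\,c_*v\,\epsilon^{2k}=t'$. Then $\epsilon^2=o(r_G)$. Draw $a_g/\epsilon$ independently from $\nu_+$ or from $\nu_0$, and set the group means $\bar p_g$ and $\bar y_g$ to zero. The matrices $Z_g$ are then sufficient.

Let $\bar L_+$ and $\bar L_0$ be the two mixture likelihood ratios of a group. By (11), (12) and Taylor's theorem,

$$
\bar L_+-\bar L_0=c_*\epsilon^{2k}f^*(Z)+O\big(\epsilon^{2k+1}e^{C|Z|}\big),
$$

where constants may now depend on $J$, $\Sigma$ and the priors. Also, $\bar L_0\to1$ pointwise, and both $\bar L_0$ and $1/\bar L_0$ are at most $Ce^{C|Z|}$.

Under the null mixture, $U_g=(\bar L_+-\bar L_0)(Z_g)/\bar L_0(Z_g)$ has mean zero. Dominated convergence gives $G\,\mathbb EU_g^2\to t'^2$ and $G\,\mathbb E|U_g|^3\to0$. Therefore

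$$
\sum_g\log(1+U_g)\to_dN(-t'^2/2,\,t'^2).
$$

Take any test with asymptotic size at most $\alpha$. For each $G$, its rejection probability is continuous in the parameters, and $\mathcal A_0$ lies in the closure of $\mathcal A_-$. It thus rejects with probability at most $\alpha+o(1)$ under the null mixture. By the Neyman–Pearson lemma and Le Cam's third lemma, its power under the other mixture is at most $\Phi(t'-z_{1-\alpha})+o(1)$.

Finally, $f$ vanishes on $\mathcal A_0$, so (12) gives $\int f\,d\nu_+=c_*v^2$. By the law of large numbers, $\sum_gd_g\tau_{g1}/\sqrt{V(0)}\to t'>t$ in probability under $\nu_+$. That prior is therefore concentrated on $H_1$ with probability tending to one. Letting $t'\downarrow t$ completes the proof. ∎
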